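# A short proof of the complexity bounds for interior-point decomposition in stochastic infinity norm optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the main results of Alzalg and Tamsaouete on two-stage stochastic infinity norm optimization with $K$ scenarios and cones of dimensions $n,m\ge 2$. As in their work, the constraint matrices have full row rank, the second-stage barrier problems are solvable and are solved exactly, and the starting point is well centered. We show that the composite barrier functions form a strongly self-concordant family, and that the short- and long-step algorithms reduce the barrier parameter from $\mu^0$ to $\epsilon$ in $\mathcal O(\sqrt{n+Km}\ln(\mu^0/\epsilon))$ and $\mathcal O((n+Km)\ln(\mu^0/\epsilon))$ first-stage Newton steps, respectively. The numerical constants in the original statements are kept or improved. The iteration bounds follow from an orthogonal projection and an inequality for the logarithm. They need no Jordan algebra, no theorem on self-concordance, and no estimate along the central path.

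**Keywords:** Infinity norm optimization, Stochastic programming, Interior-point methods, Primal decomposition, Iteration complexity

**AMS Subject classification:** 90C05, 90C15, 90C25, 90C51

## 1. Introduction

The purpose of this paper is to simplify the analysis of interior-point decomposition for the two-stage stochastic infinity norm programming (SINP) problem

$$
\begin{array}{ll}
\min & c^{\mathsf T}x+\sum_{k=1}^K d^{(k)\mathsf T}y^{(k)}\\
\text{s.t.} & Ax=b,\quad x\in\mathcal I^n,\\
& W^{(k)}y^{(k)}=q^{(k)}+T^{(k)}x,\quad y^{(k)}\in\mathcal I^m,\quad k=1,\dots,K.
\end{array}\tag{1}
$$

Here $n,m\ge2$, the vector $x$ is the first-stage decision, and $y^{(k)}$ is the recourse decision in scenario $k$. The infinity norm cone and its logarithmic barrier are

$$
\mathcal I^n\triangleq\Big\{(x_0;\dots;x_{n-1}):x_0\ge\max_{1\le i\le n-1}|x_i|\Big\},\qquad \ell(x)\triangleq-\sum_{i=1}^{n-1}\ln(x_0^2-x_i^2).
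$$

Interior-point decomposition smooths each recourse problem with a barrier and applies Newton's method in $x$ alone. Zhao [13] analyzed this method for stochastic linear programs. Mehrotra and Özevin [8] treated semidefinite programs, Alzalg [1] second-order cone programs, Alzalg and Ariyawansa [2] symmetric cone programs, and Chen and Mehrotra [5] convex programs. Alzalg and Tamsaouete [3] treated (1) by Jordan algebraic means.

These analyses share one plan. They prove that the smoothed objectives form a self-concordant family, and then invoke the theory of Nesterov and Nemirovskii [10]. For long steps, they also estimate derivatives, with respect to the barrier parameter, of the objective gap to the central path. Since $\mathcal I^n$ is polyhedral, one could rewrite (1) as a stochastic linear program and quote [13], but the underlying proof would remain the same.

Our proof of the iteration bounds needs none of these stages. A single dual feasible vector certifies that the Newton decrement is small, and *it remains a certificate, with a slightly worse constant, after any move that does not increase the barrier objective* (Lemma 5). Re-solving the recourse problems is such a move, and so is passing from a full Newton step to an exact line search. The short-step analysis then reduces to the chain of bounds $\frac14\to\frac13\to\frac19\to\frac18$. The long-step analysis uses the same vector to bound the objective from below.

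Theorems 1, 2 and 3 below contain Theorems 2, 3 and 4 of [3], respectively. Beyond linear algebra and elementary analysis, we use only the implicit function theorem. Table 1 compares the two proofs.

**Table 1:** Ingredients of the two proofs.

| Result | Proof in [3] | Present proof |
|---|---|---|
| Self-concordant family | Jordan algebra; inverse of the KKT matrix; [10, Props. 2.1.1, 9.1.1] | Differentiation of one orthogonality relation |
| Short-step bound | Family property; metric of the family; [10, Thms. 2.2.2, 3.1.1] | Lemma 5, applied twice |
| Long-step bound | Family property; two derivatives of the gap; [10, Thms. 2.1.1, 2.2.3]; [5, Lemma A.3] | One dual bound and one damped step |

Several of our tools are classical. The least-squares form of the proximity measure and the identity behind its quadratic decrease are due to Roos and Vial [12]. The primal-dual barrier, the bounds in Lemma 1(i), and the estimates for a damped step and a parameter update are standard in linear optimization; see Roos, Terlaky and Vial [11]. Partial minimization of self-concordant functions is studied by Chares [4] and Nesterov [9]. DeMiguel and Nogales [6] and Lou et al. [7] relate decomposition steps to Newton steps for the undecomposed problem in order to study local convergence. Our contribution is to combine these ideas, through Lemma 5, into a direct global analysis of the decomposition algorithm. We have not found this analysis in the literature.

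Section 2 introduces slack variables, and Section 3 records two facts about the barrier. Section 4 differentiates the composite barrier function and proves the family property. Section 5 presents the algorithm and its iteration bounds, and Section 6 concludes. The iteration bounds are proved in Appendix A.

## 2. The polyhedral structure of the problem

In this section, we express (1) in terms of the slacks of the cone constraints. Products, quotients, powers and inequalities of vectors are understood entrywise. We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. For a subspace $\mathcal V$ and a vector $s>0$, we put $\mathcal V/s\triangleq\{v/s:v\in\mathcal V\}$.

For $x\in\mathbb R^n$, let

$$
Ex\triangleq(x_0+x_1;\ x_0-x_1;\ \dots;\ x_0+x_{n-1};\ x_0-x_{n-1}),
$$

and define $Ey$ likewise for $y\in\mathbb R^m$. Then $x\in\operatorname{int}\mathcal I^n$ if and only if $Ex>0$, and in that case $\ell(x)=-\sum_i\ln(Ex)_i$. The *slack vector* of $(x,y^{(1)},\dots,y^{(K)})$ is

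$$
s\triangleq(Ex;Ey^{(1)};\dots;Ey^{(K)})\in\mathbb R^\nu,\qquad \nu\triangleq2\big((n-1)+K(m-1)\big).
$$

Since $E$ is injective, there are a linear map $\pi:\mathbb R^\nu\to\mathbb R^n$ and a vector $g\in\mathbb R^\nu$ such that $\pi s=x$ and $g^{\mathsf T}s$ is the objective of (1).

Let $\mathcal A$ be the affine space of slack vectors of the points that satisfy $W^{(k)}y^{(k)}=q^{(k)}+T^{(k)}x$ for all $k$. Let $\mathcal M$ be its direction space, and define

$$
\mathcal N\triangleq\{v\in\mathcal M:\pi v=0\}\ \subseteq\ \mathcal L\triangleq\{v\in\mathcal M:A\pi v=0\}.
$$

The space $\mathcal N$ splits over the scenarios:

$$
\mathcal N=\{0\}\times E(\ker W^{(1)})\times\dots\times E(\ker W^{(K)}).\tag{2}
$$

Finally, the strictly feasible slack vectors and the dual affine space are

$$
\mathcal P\triangleq\{s\in\mathcal A:A\pi s=b,\ s>0\},\qquad \mathcal D\triangleq g+\mathcal L^\perp.
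$$

## 3. The barrier function in slack variables

In this section, we compare the barrier objective with a Euclidean norm. For $s>0$, $\mu>0$, $t>-1$ and $u>-\mathbf 1$, define

$$
f(s,\mu)\triangleq g^{\mathsf T}s-\mu\sum_i\ln s_i,\qquad \omega(t)\triangleq t-\ln(1+t),\qquad \Omega(u)\triangleq\sum_i\omega(u_i).
$$

The function $\omega$ is nonnegative, increases strictly on $[0,\infty)$, and tends to infinity at both ends of its domain. In particular, $\Omega$ has compact sublevel sets. For any $z>0$, expanding the logarithms gives

$$
f(s,\mu)=\mu\,\Omega\Big(\frac{sz}{\mu}-\mathbf 1\Big)+(g-z)^{\mathsf T}s+\mu\sum_i\Big(1+\ln\frac{z_i}{\mu}\Big).\tag{3}
$$

If $z\in\mathcal D$, then $(g-z)^{\mathsf T}s$ is constant on $\mathcal P$. Hence

$$
f(s,\mu)-\mu\,\Omega\Big(\frac{sz}{\mu}-\mathbf 1\Big)\ \text{ is independent of } s\in\mathcal P\quad\text{whenever } z\in\mathcal D,\ z>0.\tag{4}
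$$

**Lemma 1.** *Let $u,u'>-\mathbf 1$ and $\|u\|\le r<1$.*

*(i) We have $\omega(\|u'\|)\le\Omega(u')$ and $\Omega(u)\le\omega(-r)$.*

*(ii) If $\Omega(u')\le\Omega(u)$, then $\|u'\|\le r/(1-r)$.*

**Proof** We have $\omega(t)=t^2\varphi(t)$, where $\varphi(t)\triangleq\int_0^1\tau(1+\tau t)^{-1}d\tau$ is positive and decreasing. Since $u_i'\le\|u'\|$ and $u_i\ge-r$, it follows that $\Omega(u')\ge\|u'\|^2\varphi(\|u'\|)$ and $\Omega(u)\le r^2\varphi(-r)$. This is (i). Next,

$$
\omega\Big(\frac r{1-r}\Big)-\omega(-r)=\frac r{1-r}+r+2\ln(1-r)=\sum_{j\ge3}\Big(1-\frac2j\Big)r^j\ge0.
$$

Under the hypothesis of (ii), we therefore have $\omega(\|u'\|)\le\omega(-r)\le\omega(r/(1-r))$, and (ii) follows. □

## 4. The composite barrier function

In this section, we differentiate the function that the algorithm minimizes. The *composite barrier function* is

$$
\eta(x,\mu)\triangleq c^{\mathsf T}x+\mu\ell(x)+\sum_{k=1}^K\rho^{(k)}(x,\mu),
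$$

where

$$
\rho^{(k)}(x,\mu)\triangleq\min\big\{d^{(k)\mathsf T}y+\mu\ell(y):W^{(k)}y=q^{(k)}+T^{(k)}x,\ y\in\operatorname{int}\mathcal I^m\big\}.\tag{5}
$$

In slack variables, this reads

$$
\eta(x,\mu)=\min\{f(s,\mu):s\in\mathcal A,\ s>0,\ \pi s=x\}.\tag{6}
$$

Its domain is $\mathcal G\triangleq\{\pi s:s\in\mathcal A,\ s>0\}$. The strictly feasible first-stage decisions form the set $\mathcal F^\circ\triangleq\{x\in\mathcal G:Ax=b\}=\pi(\mathcal P)$. The following assumptions are in force from now on.

**Assumption 1.** *Each of $A,W^{(1)},\dots,W^{(K)}$ has linearly independent rows.*

**Assumption 2.** *For at least one pair $(x,\mu)$ with $x\in\mathcal F^\circ$ and $\mu>0$, all the minima in (5) are attained.*

Assumption 2 does not narrow the setting of [3]. That paper assumes the Slater condition and uses the minimizers in (5) throughout, beginning with the definition of $\eta$. By Assumption 1, $\pi$ maps $\mathcal A$ onto $\mathbb R^n$, so the convex set $\mathcal G$ is open.

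**Lemma 2.** *For all $x\in\mathcal G$ and $\mu>0$, problem (6) has a unique minimizer $s=s(x,\mu)$. It is a smooth function of $(x,\mu)$ and satisfies*

$$
g-\mu/s\ \perp\ \mathcal N.\tag{7}
$$

*Moreover, $\eta(x,\mu)\to\infty$ as $x$ tends to a boundary point of $\mathcal G$.*

**Proof** Relation (7) is the optimality condition of (6). Assumption 2 therefore supplies a vector $z>0$ with $g-z\perp\mathcal N$. On $\mathcal A$, the term $(g-z)^{\mathsf T}s$ is then an affine function of $\pi s$. By (3), the set

$$
\{s\in\mathcal A:s>0,\ \pi s\in B,\ f(s,\mu)\le\lambda\}
$$

is compact for every $\mu>0$, every $\lambda\in\mathbb R$ and every compact $B\subset\mathbb R^n$.

Taking $B=\{x\}$ gives a minimizer. Taking $B$ to be a closed ball shows that $\{x\in\mathcal G:\eta(x,\mu)\le\lambda\}$ is closed in $\mathbb R^n$, which proves the last assertion. The Hessian $\mu\operatorname{Diag}(s)^{-2}$ of $f$ is positive definite. This gives uniqueness and, by the implicit function theorem applied to (7), smoothness. □

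For a fixed $h\in\mathbb R^n$, let $\partial_h$ denote differentiation in $x$ along $h$. With $s=s(x,\mu)$, define

$$
a\triangleq\frac{sg}{\mu}-\mathbf 1,\qquad p=p(h)\triangleq\frac{\partial_hs}{s},\qquad w\triangleq\frac{\mu\,\partial_\mu s}{s}.
$$

Differentiating the relations $s\in\mathcal A$ and $\pi s=x$ gives

$$
sp\in\mathcal M,\qquad\pi(sp)=h,\qquad w\in\mathcal N/s.\tag{8}
$$

**Lemma 3.** *The vectors $a$ and $p$ are orthogonal to $\mathcal N/s$, and $w$ is the orthogonal projection of $\mathbf 1$ onto $\mathcal N/s$. Furthermore,*

$$
\partial_h\eta=\mu\,a^{\mathsf T}p,\qquad\partial_h^2\eta=\mu\|p\|^2,\tag{9}
$$

$$
\partial_h^3\eta=-2\mu\sum_ip_i^3,\qquad\partial_\mu\partial_h\eta=-\mathbf 1^{\mathsf T}p,\qquad\partial_\mu\partial_h^2\eta=\sum_i(1-2w_i)p_i^2.\tag{10}
$$

**Proof** By (7), the vector $\gamma\triangleq g-\mu/s=\mu a/s$ lies in the fixed subspace $\mathcal N^\perp$. So do its derivatives

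$$
\partial_h\gamma=\mu p/s,\qquad\partial_\mu\gamma=(w-\mathbf 1)/s.
$$

Together with (8), this proves the first sentence of the lemma. The chain rule gives $\partial_h\eta=\gamma^{\mathsf T}(sp)=\mu a^{\mathsf T}p$.

Let $\partial$ stand for $\partial_h$ or $\partial_\mu$. Since $\pi(sp)=h$ is constant, we have $\partial(sp)\in\mathcal N$. Hence $\partial\partial_h\eta=(\partial\gamma)^{\mathsf T}(sp)$. This gives $\partial_h^2\eta=\mu\|p\|^2$ and $\partial_\mu\partial_h\eta=(w-\mathbf 1)^{\mathsf T}p=-\mathbf 1^{\mathsf T}p$. Since $p/s\perp\mathcal N$, we also have

$$
0=(p/s)^{\mathsf T}\partial(sp)=\tfrac12\,\partial\|p\|^2+\sum_i\frac{\partial s_i}{s_i}\,p_i^2.
$$

Using this to differentiate $\mu\|p\|^2$ yields the two remaining formulas. □

We can now read off the family property. The iteration bounds will use neither this property nor (10).

**Definition 1** ([10], in the form used in [3]). Let $F(x,\mu)$ be smooth for $\mu>0$ and $x$ in an open convex set $G$. Suppose that each $F(\cdot,\mu)$ is convex and tends to infinity at the boundary points of $G$. Let $\alpha_1,\dots,\alpha_5$ be positive $C^1$ functions of $\mu$. The family $\{F(\cdot,\mu):\mu>0\}$ is *strongly self-concordant* with these parameters if, for all $x$, $\mu$ and $h$,

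$$
\begin{aligned}
|\partial_h^3F|&\le2\alpha_1^{-1/2}(\partial_h^2F)^{3/2},\\
|\partial_\mu\partial_hF-(\ln\alpha_3)'\,\partial_hF|&\le\alpha_4\,\alpha_1^{1/2}(\partial_h^2F)^{1/2},\\
|\partial_\mu\partial_h^2F-(\ln\alpha_2)'\,\partial_h^2F|&\le2\alpha_5\,\partial_h^2F.
\end{aligned}
$$

**Theorem 1.** *Under Assumptions 1 and 2, the family $\{\eta(\cdot,\mu):\mu>0\}$ is strongly self-concordant on $\mathcal G$, and hence on its affine section $\mathcal F^\circ$, with*

$$
\alpha_1=\mu,\qquad\alpha_2=\alpha_3=1,\qquad\alpha_4=\frac{\sqrt\nu}{\mu},\qquad\alpha_5=\frac{\sqrt{2(m-1)}}{2\mu}.
$$

*The same therefore holds with the larger value $\alpha_5=(1+2^{3/2}\sqrt{m-1})/(2\mu)$ stated in [3].*

**Proof** Lemma 2 gives smoothness and the boundary behavior, and (9) gives convexity. By (2), the first block of $w$ is zero, and every other block is an orthogonal projection of $\mathbf 1\in\mathbb R^{2(m-1)}$. Thus the first block of $\mathbf 1-2w$ consists of ones. Every other block is a reflection of $\mathbf 1$, and so has norm $\sqrt{2(m-1)}$. It follows from (10) that

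$$
|\partial_h^3\eta|\le2\mu\|p\|^3,\qquad|\partial_\mu\partial_h\eta|\le\sqrt\nu\,\|p\|,\qquad|\partial_\mu\partial_h^2\eta|\le\sqrt{2(m-1)}\,\|p\|^2.
$$

Since $\partial_h^2\eta=\mu\|p\|^2$, these are the three required inequalities. □

## 5. The algorithm and its iteration bounds

In this section, we recall the algorithm of [3] and state its complexity. By (8) and (9), the Hessian $\nabla^2_{xx}\eta$ is positive definite. For $x\in\mathcal F^\circ$, the Newton direction and the proximity measure are

$$
\Delta x\triangleq\operatorname*{argmin}_{Ah=0}\Big\{\partial_h\eta+\tfrac12\partial_h^2\eta\Big\},\qquad\delta(x,\mu)\triangleq\sqrt{\tfrac1\mu\,\Delta x^{\mathsf T}\nabla^2_{xx}\eta(x,\mu)\,\Delta x}.\tag{11}
$$

Let $\kappa\triangleq(2-\sqrt3)/2$, so that $1/8<\kappa<0.134$. We set $\eta=\infty$ outside $\mathcal G$.

**Algorithm 1:** Primal interior-point decomposition for the SINP problem [3].

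*Input:* $\varpi\in(0,1)$, $\mu^0>\epsilon>0$, and $x^0\in\mathcal F^\circ$ with $\delta(x^0,\mu^0)\le\kappa$. Set $(x,\mu)\leftarrow(x^0,\mu^0)$.

1. If $\mu\le\epsilon$, stop. Otherwise start an *outer iteration* by setting $\mu\leftarrow\varpi\mu$.
2. Solve the $K$ problems (5) exactly, and compute $\Delta x$ and $\delta(x,\mu)$ from (11).
3. If $\delta(x,\mu)\le\kappa$, go to Step 1.
4. Perform an *inner iteration*: choose $\theta\ge0$ minimizing $\eta(x+\theta\Delta x,\mu)$, set $x\leftarrow x+\theta\Delta x$, and go to Step 2.

Each inner iteration uses one Newton direction. On termination, $\mu\le\epsilon$ and $\delta(x,\mu)\le\kappa$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\varpi=1-\iota/\sqrt{n+Km}$ with $0<\iota\le0.0755$. Then each outer iteration of Algorithm 1 contains at most one inner iteration, and the algorithm terminates after at most*

$$
\Big\lceil\iota^{-1}\sqrt{n+Km}\,\ln(\mu^0/\epsilon)\Big\rceil
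$$

*outer iterations. The same holds if the line search is replaced by $\theta=1$.*

**Proof** See Appendix A.1. □

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $\varpi\in(0,1)$ and $\beta\triangleq\varpi^{-1}-1$. Then Algorithm 1 terminates after $\lceil\ln(\mu^0/\epsilon)/\ln\varpi^{-1}\rceil$ outer iterations, each containing at most*

$$
\frac{\nu\,\omega(\beta)+\beta\kappa\sqrt\nu+\omega(-\kappa)}{\omega(\kappa)}
$$

*inner iterations. For constant $\varpi$, the total is $\mathcal O((n+Km)\ln(\mu^0/\epsilon))$. The same holds if the line search is replaced by $\theta=1/(1+\delta(x,\mu))$.*

**Proof** See Appendix A.2. □

## 6. Conclusions

We have reproved the family property and both complexity theorems of [3] from first principles. The complexity theorems turn out to be independent of the family property. They need only the first two derivatives of $\eta$ in $x$ and the fact that solving the recourse problems cannot increase the barrier objective. The argument uses the polyhedrality of the cone and exact second-stage solutions. We make no claim for nonpolyhedral cones or inexact solutions.

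## Appendix A: Proofs of the iteration bounds

We first show that $\delta$, although defined in the first-stage variables, is the proximity measure of Roos and Vial [12] for the undecomposed problem.

**Lemma 4.** *Let $x\in\mathcal F^\circ$, $\mu>0$, $s=s(x,\mu)$ and $p=p(\Delta x)$. Then $a^{\mathsf T}p=-\|p\|^2$ and*

$$
\delta(x,\mu)=\|p\|=\min_{z\in\mathcal D}\Big\|\frac{sz}{\mu}-\mathbf 1\Big\|.
$$

*The minimum is attained at $z=\mu(\mathbf 1-p)/s$.*

**Proof** The equality $\delta=\|p\|$ follows from (9). By (8), the space $\mathcal L/s$ consists of the vectors $v=p(h)+v'$ with $Ah=0$ and $v'\in\mathcal N/s$. For such a vector, Lemma 3 gives

$$
a^{\mathsf T}v+\tfrac12\|v\|^2=\tfrac1\mu\Big(\partial_h\eta+\tfrac12\partial_h^2\eta\Big)+\tfrac12\|v'\|^2.
$$

The right-hand side is smallest at $h=\Delta x$ and $v'=0$. Hence $p$ is the orthogonal projection of $-a$ onto $\mathcal L/s$, and so $a^{\mathsf T}p=-\|p\|^2$.

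Since $(\mathcal L/s)^\perp=s\mathcal L^\perp$, the vector $\mathbf 1-sz/\mu$ ranges over $-a+(\mathcal L/s)^\perp$ as $z$ ranges over $\mathcal D$. The shortest vector in this affine space is the projection $p$. □

We note two consequences. First, in the notation of Lemma 4, if $\theta\ge0$ and $\theta\|p\|<1$, then (8) and (6) give

$$
s(\mathbf 1+\theta p)\in\mathcal P,\qquad x+\theta\Delta x\in\mathcal F^\circ,\qquad\eta(x+\theta\Delta x,\mu)\le f\big(s(\mathbf 1+\theta p),\mu\big).\tag{A1}
$$

Second, since $\delta(x^0,\mu^0)<1$, the set $\mathcal D$ contains a positive vector. By (4), every $f(\cdot,\mu)$ then has compact sublevel sets on $\mathcal P$. Their images under $\pi$ are the sublevel sets of $\eta(\cdot,\mu)$ on $\mathcal F^\circ$. Thus the line search in Step 4 always has a solution.

In both proofs below, we consider an outer iteration that starts at $(x,\mu)$ with $\delta(x,\mu)\le\kappa$. We write $\mu_+\triangleq\varpi\mu$ and $s\triangleq s(x,\mu)$. By Lemma 4, there is a vector $z\in\mathcal D$ such that

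$$
u\triangleq\frac{sz}{\mu}-\mathbf 1\quad\text{satisfies}\quad\|u\|\le\kappa.\tag{A2}
$$

In particular, $z>0$.

### A.1. The short-step algorithm

The next lemma handles the second-stage solves and the line search at once.

**Lemma 5.** *Let $\mu>0$, $\tilde s\in\mathcal P$ and $\tilde z\in\mathcal D$ satisfy $\|\tilde s\tilde z/\mu-\mathbf 1\|\le r<1$. Then every $x'\in\mathcal F^\circ$ with $\eta(x',\mu)\le f(\tilde s,\mu)$ satisfies $\delta(x',\mu)\le r/(1-r)$.*

**Proof** Since $r<1$, we have $\tilde z>0$. The vector $s'\triangleq s(x',\mu)$ lies in $\mathcal P$, and $f(s',\mu)\le f(\tilde s,\mu)$. By (4), $\Omega(s'\tilde z/\mu-\mathbf 1)\le\Omega(\tilde s\tilde z/\mu-\mathbf 1)$. Lemmas 4 and 1(ii) now give $\delta(x',\mu)\le\|s'\tilde z/\mu-\mathbf 1\|\le r/(1-r)$. □

**Proof of Theorem 2.** Let $\sigma\triangleq1-\varpi=\iota/\sqrt{n+Km}$. Since $\nu/2+1\le n+Km$, the Cauchy–Schwarz inequality gives

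$$
\sqrt\nu+\tfrac14\le\sqrt{2+\tfrac1{16}}\,\sqrt{\tfrac\nu2+1}\le\tfrac32\sqrt{n+Km}.
$$

Therefore $\kappa+\sigma(\sqrt\nu+\frac14)\le0.134+\frac32(0.0755)<\frac14$. By (A2),

$$
\Big\|\frac{sz}{\mu_+}-\mathbf 1\Big\|=\frac{\|u+\sigma\mathbf 1\|}{1-\sigma}\le\frac{\kappa+\sigma\sqrt\nu}{1-\sigma}\le\frac14.
$$

By (6), $\eta(x,\mu_+)\le f(s,\mu_+)$. Lemma 5 thus gives $\delta(x,\mu_+)\le\frac13$.

Suppose that an inner iteration is performed. Let $s'$, $p$ and $z'=\mu_+(\mathbf 1-p)/s'$ be the vectors of Lemma 4 at $(x,\mu_+)$, so that $\|p\|\le\frac13$. By (A1), the vector $\tilde s\triangleq s'(\mathbf 1+p)$ lies in $\mathcal P$, and

$$
\Big\|\frac{\tilde sz'}{\mu_+}-\mathbf 1\Big\|=\|(\mathbf 1+p)(\mathbf 1-p)-\mathbf 1\|=\|p^2\|\le\|p\|^2\le\frac19.
$$

Under either step rule, the new iterate $x_+$ satisfies

$$
\eta(x_+,\mu_+)\le\eta(x+\Delta x,\mu_+)\le f(\tilde s,\mu_+).
$$

A second application of Lemma 5 gives $\delta(x_+,\mu_+)\le\frac18<\kappa$, so the outer iteration ends. The bound on the number of outer iterations follows from $\varpi^N\le e^{-\sigma N}$. □

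### A.2. The long-step algorithm

**Proof of Theorem 3.** We first bound the total decrease available in one outer iteration. We have $sz/\mu_+=(1+\beta)(\mathbf 1+u)$ and

$$
\omega\big((1+\beta)(1+t)-1\big)=\omega(\beta)+\beta t+\omega(t).
$$

Using (6), then (4) with $\Omega\ge0$, and finally (A2) with Lemma 1(i), we obtain

$$
\begin{aligned}
\eta(x,\mu_+)-\inf_{\mathcal F^\circ}\eta(\cdot,\mu_+)
&\le f(s,\mu_+)-\inf_{\mathcal P}f(\cdot,\mu_+)\\
&\le\mu_+\,\Omega\Big(\frac{sz}{\mu_+}-\mathbf 1\Big)
=\mu_+\big(\nu\,\omega(\beta)+\beta\,\mathbf 1^{\mathsf T}u+\Omega(u)\big)\\
&\le\mu_+\big(\nu\,\omega(\beta)+\beta\kappa\sqrt\nu+\omega(-\kappa)\big).
\end{aligned}\tag{A3}
$$

Now consider an inner iteration at a point $x'$. Let $s'$, $a$ and $p$ be the vectors of Lemma 4 at $(x',\mu_+)$, so that $\delta\triangleq\|p\|>\kappa$. For $\theta=1/(1+\delta)$ we have $\theta\delta<1$. By (A1), Lemma 4 and Lemma 1(i),

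$$
\begin{aligned}
\frac{\eta(x'+\theta\Delta x,\mu_+)-\eta(x',\mu_+)}{\mu_+}
&\le\frac{f(s'(\mathbf 1+\theta p),\mu_+)-f(s',\mu_+)}{\mu_+}
=\theta\,a^{\mathsf T}p+\Omega(\theta p)\\
&\le-\theta\delta^2+\omega(-\theta\delta)=-\omega(\delta).
\end{aligned}
$$

The exact line search does at least as well. Each inner iteration therefore lowers $\eta(\cdot,\mu_+)$ by at least $\mu_+\omega(\kappa)$, and (A3) gives the stated bound on their number. The number of outer iterations is the least $N$ with $\varpi^N\mu^0\le\epsilon$. Since $\nu<2(n+Km)$, the bound on the total follows. □
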